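\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{appendix}
\usepackage{mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Asymptotics of the minimal ruin probability in a renewal risk model with generalized Erlang interarrival times and a CEV stock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract}\;\;
This paper studies the minimal ruin probability $\psi(x)$ of an insurer with generalized Erlang($n$) interarrival times who trades, without constraints, a constant elasticity of variance (CEV) stock of elasticity $\beta\ne0$. The interest rate is zero. The claims are light-tailed and satisfy regularity conditions that cover bounded and gamma-type laws. For $\beta>0$ we obtain a two-term expansion of $\log\psi(x)$ for large capital $x$, whose constant comes from a self-similar solution of the ultrafast or logarithmic diffusion equation. For exponential claims of rate $\alpha$ it reads $\log\psi(x)=-\alpha x+(\mathrm{const}+o(1))x^{2/(n+2)}$. Observing the Erlang phases does not improve this expansion. In contrast, every strategy that uses the stock price alone, including the exponential utility strategies, loses a stretched-exponential factor. For $\beta<0$ we find a transition at $\beta=-1/4$. Investment reduces the ruin probability by a bounded factor above this value, by an explicit power of $x$ at it, and by a stretched-exponential factor with an explicit constant below it.

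\vspace{3mm}{\bf Keywords:} Ruin probability; Renewal process; Optimal investment; CEV model; Ultrafast diffusion; Optimal stopping
\end{minipage}
\end{center}

\section{Introduction}

The problem of minimizing an insurer's ruin probability by investing in a stock goes back to \cite{Browne,HippPlum}. For light-tailed compound Poisson claims and a geometric Brownian stock, its behaviour for large capital is well understood. \cite{GGS} finds the optimal exponential decay rate and shows that it is attained by keeping a constant amount in the stock. \cite{Grandits,HippSchmidli} prove a Cram\'er--Lundberg approximation, that is, the minimal ruin probability is asymptotic to a pure exponential. A constant amount is also what an investor with exponential utility holds. This agreement, anticipated by \cite{Ferguson}, is a standard reason for using exponential utility in insurance. \cite{FHMS} bounds the ruin probability of the exponential utility strategy, and \cite{BF} gives ruin bounds under stochastic volatility. For renewal claims and a portfolio that is fixed rather than optimized, exact power asymptotics are given in \cite{Promyslov}. To our knowledge, no matching upper and lower asymptotics are available for the minimal ruin probability with a CEV stock, even for Poisson claims.

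Our starting point is \cite{TTLL}. That paper combines a CEV stock $dS_t=S_t(\mu\,dt+\sigma S_t^\beta dW_t)$, $\beta\ge0$, with generalized Erlang interarrival times whose phases are observable, as in \cite{MS}. For zero interest, risk aversion $m$ and horizon $T$, it obtains the exponential utility strategy
\begin{equation}\label{source}
a_t=\frac{\mu+\mu^2\beta(T-t)}{\sigma^2S_t^{2\beta}m}.
\end{equation}
Neither the surplus nor the renewal structure appears in \eqref{source}. We ask how small the ruin probability can be made in this model, whether strategies like \eqref{source} achieve it, and whether the phases matter.

We keep the interest rate at zero and work under the conditions on the claims listed in Section \ref{model}. Let $\psi(x)$ be the minimal ruin probability with initial capital $x$. There are two main results.

(1) For $\beta>0$, Theorem \ref{positive} gives a two-term expansion of $\log\psi(x)$, and the Cram\'er--Lundberg approximation fails. For exponential claims of rate $\alpha$,
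\[
\log\psi(x)=-\alpha x+(\mathrm{const}+o(1))\,x^{2/(n+2)}
\]
with a positive constant, so the number of phases determines the exponent. The expansion is approached by strategies of the form \eqref{source} in which $m$ and $T-t$ are replaced by functions of the surplus and the price. These strategies do not use the phase. Every strategy that uses only the price is worse by a stretched-exponential factor.

(2) For $\beta<0$ the stock can default. Let $R$ be the adjustment coefficient without investment and $s$ the initial price. Theorem \ref{negative} shows that
\[
\begin{array}{ll}
\psi(x)\asymp e^{-Rx}, & -1/4<\beta<0,\\[1mm]
\psi(x)\asymp x^{-\mu^2s/\sigma^4}e^{-Rx}, & \beta=-1/4,\\[1mm]
\log\psi(x)=-Rx-(\mathrm{const}+o(1))\,x^{1-1/(4|\beta|)},\quad & \beta<-1/4,
\end{array}
\]
with an explicit positive constant in the last case.

Several ideas in the proofs come from earlier work. Exponential supermartingales and a uniform moment condition on the overshoot are used in \cite{GGS}. Comparing a failure probability with the size of the martingale density is the idea behind quantile hedging \cite{FL} and asymptotic arbitrage \cite{FS}. For $\beta<0$ we use the classical hedge of an American option by the martingale part of its value process; see \cite{Rogers}. Self-similar solutions of very fast diffusion equations with growing data are studied in \cite{FW}. We prove the facts about them that we need.

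The paper is organized as follows. Section \ref{model} sets up the model. Sections \ref{secpos} and \ref{secneg} treat positive and negative elasticity. Section \ref{sens} specializes the results to uniform and exponential claims, and Section \ref{concl} concludes. The longer proofs are in the Appendix.

\section{Modelling}\label{model}

The phase $J_t$ runs through $1\to2\to\cdots\to n\to1$ and leaves state $i$ at rate $\lambda_i>0$. Each transition $n\to1$ brings a claim. The claim sizes are independent copies of a positive random variable $Y$, and $C_t$ is the total of the claims up to time $t$. The premium rate $c$ satisfies $c\sum_i\lambda_i^{-1}>\E Y$. The interest rate is zero, and the stock price follows
\[
dS_t=S_t(\mu\,dt+\sigma S_t^\beta dW_t),\qquad S_0=s>0,\quad \mu,\sigma>0,\quad\beta\ne0 .
\]
The Brownian motion $W$, the phase process and the claim sizes are independent. We write $\F$ for the augmented filtration of $(W,J,C)$ and $\F^W$ for that of $W$. The price is absorbed at $\zeta=\inf\{t:S_t=0\}$, and trading stops then. If $\beta>0$, then $\zeta=\infty$.

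Put
\[
\theta_t=\frac{\mu}{\sigma}S_t^{-\beta},\quad H_t=\frac{\theta_t^2}{2},\quad A_t=\int_0^tH_u\,du,\quad B_t=W_t+\int_0^t\theta_u\,du,
\]
and $\kappa=\beta^2\mu^2/2$, $\delta=2+1/\beta$. Let $Z_t=\exp(-\int_0^t\theta\,dW-A_t)$. By It\^o's formula, up to time $\zeta$,
\begin{equation}\label{H}
dH_t=\kappa\delta\,dt-\beta\mu\theta_t\,dB_t,\qquad
\log Z_t-A_t=-\int_0^t\theta\,dB=\frac{H_t-H_0-\kappa\delta t}{\beta\mu}.
\end{equation}
The equation for $H$ does not explode when $B$ is a Brownian motion, so $Z$ is a martingale. On each bounded time interval it defines an equivalent measure $\Q$. Under $\Q$, the process $B$ is a Brownian motion and $H/\kappa$ is a squared Bessel process of dimension $\delta$, absorbed at zero.

A strategy $a$ is the amount held in the stock. It is admissible if it is $\F$-predictable and $\pi_t=\sigma S_t^\beta a_t\mathbf 1_{\{t<\zeta\}}$ has locally square integrable paths. The surplus is
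\[
X_t=x+ct-C_t+G_t,\qquad G_t=\int_0^t\pi\,dB .
\]
We define
\[
\psi^a(x)=\PP(X_t<0\text{ for some }t\ge0),\qquad \psi(x)=\inf_a\psi^a(x).
\]
The initial price and phase are fixed throughout. A strategy is called \emph{price-only} if it is $\F^W$-predictable. It may still depend on $x$. Stopping all trading when $x+ct+G_t$ hits $-1$ changes neither $\psi^a$ nor this property. In the lower bounds for $\psi^a$ we therefore assume that
\begin{equation}\label{floor}
x+ct+G_t\ge-1\quad\text{for all }t .
\end{equation}

Let $M(r)=\E e^{rY}$, $\alpha=\sup\{r:M(r)<\infty\}$ and $\Lambda=\lambda_1\cdots\lambda_n$. We always assume that
\[
0<\alpha\le\infty\quad\text{and}\quad M(r)\to\infty\text{ as }r\uparrow\alpha .
\]
Then the adjustment coefficient $R\in(0,\alpha)$, and the number $\rho(q)\in(0,\alpha)$ for $q>\Lambda^{1/n}$, are uniquely defined by
\begin{equation}\label{rho}
M(R)\prod_{i=1}^n\frac{\lambda_i}{\lambda_i+cR}=1,\qquad M(\rho(q))=\frac{q^n}{\Lambda}.
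\end{equation}
The function $q\rho'(q)=n(M/M')(\rho(q))$ is nonincreasing, because $\log M$ is convex. We use the following conditions where indicated.
\begin{enumerate}
\item[(H1)] $\rho'$ is regularly varying at infinity with index $-1-\nu$, for some $\nu\ge0$.
\item[(H2)] $\log M_*(\rho(q))=o(q^2)$ as $q\to\infty$. Here $M_*(r)=\sup_y\E[e^{r(Y-y)}\mid Y>y]$, the supremum being over $y\ge0$ with $\PP(Y>y)>0$.
\item[(H3)] Either $\alpha=\infty$, or $y^{-1}\log\PP(Y>y)\to-\alpha$.
\end{enumerate}

Bounded claims satisfy all three conditions with $\nu=0$. Indeed $M'/M$ tends to the essential supremum of $Y$, and $\log M_*(\rho(q))=O(\rho(q))=O(\log q)$.

Gamma-type claims, meaning that $\PP(Y>y)\sim \mathrm{const}\cdot y^{g-1}e^{-\alpha y}$ with $g>0$, satisfy them with $\nu=n/g$. Indeed $M(r)\sim\mathrm{const}\cdot(\alpha-r)^{-g}$ and $M'(r)/M(r)\sim g/(\alpha-r)$. Also $\PP(Y>y+u\mid Y>y)\le \mathrm{const}\cdot(1+u)^ge^{-\alpha u}$, so $M_*(\rho(q))$ grows polynomially.

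Below, $K$ is a positive constant that may change from line to line. It never depends on $x$, on the level $L$ introduced later, or on the strategy. The symbol $\asymp$ means that the ratio lies between two positive constants.

\section{When the elasticity is positive}\label{secpos}

Let $\beta>0$, so that $\delta>2$, and assume (H1). For large $x$, let $\omega=\omega(x)$ be the unique solution of the first equation below, and define the other quantities from it:
\begin{equation}\label{scales}
\omega=\kappa x\rho'(\omega),\qquad \rho_0=\rho(\omega),\qquad T=\frac{\omega}{\kappa},\qquad N=\omega T=x\omega\rho'(\omega).
\end{equation}
By (H1), $N=x^{2/(\nu+2)+o(1)}$. Since $q\rho'(q)$ is nonincreasing,
\begin{equation}\label{small}
\rho_0=O(\log\omega),\qquad \iota:=\frac{N}{\rho_0x}=O\Big(\frac1{\log\omega}\Big).
\end{equation}
The uniform convergence theorem for regularly varying functions gives, locally uniformly in $q>0$,
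\begin{equation}\label{h}
h_x(q):=\frac xN\big(\rho(\omega q)-\rho_0\big)\longrightarrow h(q):=\int_1^qt^{-\nu-1}dt .
\end{equation}

The following formal calculation motivates our ansatz and is not used in the proofs. Suppose that the minimal ruin probability at surplus $X$ is about $\exp\{-\rho_0X-NU(X/x,H/\omega)\}$, times a factor depending on the phase. The leading terms of the coupled Hamilton--Jacobi--Bellman equations then give $U_z=h(y+\LL U)$, where
\[
\LL=2y\,\partial_y^2+\delta\,\partial_y .
\]
Hence $p=y+\LL U$ should solve $p_z=\LL[h(p)]$ with $p(0,y)=y$. This is the radial ultrafast diffusion equation if $\nu>0$ and the logarithmic diffusion equation if $\nu=0$. The capital $z$ plays the role of time.

We now construct its self-similar solution. Put $b=1/(\nu+2)$.

\begin{lem}\label{profile}
The equation
\begin{equation}\label{ode}
\LL[h(f)]=b\,(f-yf')
\end{equation}
has a unique positive smooth solution on $[0,\infty)$ with $f(y)/y\to1$ as $y\to\infty$. This solution is increasing, $f(0)$ is continuous in $\nu\in[0,\infty)$, and
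\begin{equation}\label{fbound}
|(h\circ f)^{(l)}(y)|\le K(1+y)^{-\nu-l},\qquad l=1,2 .
\end{equation}
\end{lem}

The proof, in Appendix \ref{appA}, also shows that $f(0)$ can be computed from a single initial value problem. Define
\[
p(z,y)=z^bf(yz^{-b}),\qquad U(z,y)=\int_0^zh(p(z',y))\,dz' .
\]
Then $p\asymp z^b+y$, $p(0+,y)=y$ and $p_z=\LL[h(p)]$. By \eqref{fbound}, $|\partial_y^lh(p)|\le K(z^b+y)^{-\nu-l}$ for $l=1,2$, so we may differentiate under the integral when $y>0$. The function $U$ is continuous on $[0,\infty)^2$, it vanishes at $z=0$, and for $z,y>0$,
\begin{equation}\label{U}
U_z=h(p),\qquad y+\LL U=p,\qquad 0\le U_y\le Kz^b .
\end{equation}
The constant in our expansion is
\begin{equation}\label{k}
k=U(1,0)=\int_0^1h\big(f(0)z^b\big)dz=
\begin{cases}
\dfrac1\nu-\dfrac{\nu+2}{2\nu}f(0)^{-\nu},&\nu>0,\\[3mm]
\log f(0)-\dfrac12,&\nu=0 .
\end{cases}
\end{equation}
It depends only on $\nu$ and $\beta$, and it is continuous in $\nu$.

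To obtain a strategy we perturb $U$ slightly. Take $\bar\nu>\nu$ and $\eps>0$. Let $\bar b,\bar h,\bar f,\bar p,\bar U$ be the objects above with $\bar\nu$ in place of $\nu$, and put
\[
\widetilde U(z,y)=\bar U(z+\eps,y)-2\eps z .
\]
Until ruin, invest the amount
\begin{equation}\label{strategy}
a_t^*=\frac{\mu+\mu^2\beta\,T\,\widetilde U_y}{\sigma^2S_t^{2\beta}\,\big(\rho_0+N\widetilde U_z/x\big)},
\end{equation}
where the derivatives are evaluated at $(X_{t-}/x,H_t/\omega)$. This is \eqref{source} with a horizon and a risk aversion that depend on the surplus and the price.

\begin{thm}\label{positive}
Let $\beta>0$ and assume (H1) and (H2).
\begin{enumerate}
\item With the notation \eqref{scales} and \eqref{k}, as $x\to\infty$,
\[
-\log\psi(x)=x\rho(\omega)+(k+o(1))\,N .
\]
\item For every $\eps_0>0$ one can choose $\bar\nu$ and $\eps$ so that $\psi^{a^*}(x)\le e^{\eps_0N}\psi(x)$ for all large $x$. In particular, the expansion is the same when the phases are hidden.
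\item There is $k_1>0$ such that, for all large $x$, every price-only strategy satisfies $\psi^a(x)\ge e^{k_1N}\psi(x)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{appB}. Part 3 applies to \eqref{source} with any risk aversion and any horizon, both allowed to depend on $x$, followed by any price-only rule after that horizon.

Part 1 gives $-x^{-1}\log\psi(x)\to\alpha$. If $\alpha<\infty$, it also gives $e^{\alpha x}\psi(x)\to\infty$, because $\liminf x(\alpha-\rho_0)/N\ge\sup h>k$. So $\psi$ is not of the order of any exponential.

\section{When the elasticity is negative}\label{secneg}

Let $\beta<0$ and put
\[
\gamma=\frac1{4|\beta|},\qquad \ell=\frac{H_0^2}{8\kappa}=\frac{\mu^2s^{4|\beta|}}{16\beta^2\sigma^4}.
\]

We again start with a motivation. To keep the ruin probability near $e^{-L}$, the insurer needs a capital of about $(L-A_\zeta)/R$ at default. Before default, about $(L-A_t)/\alpha$ is needed against a sudden large claim. These requirements form the payoff of an American option, whose value we now write down.

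For $\xi\in(0,1)$ let $y_\xi$ be the unique positive root of
\[
y\int_0^1t^{\gamma-1}e^{y(1-t)}dt=\frac1\xi-1,
\]
and let $y_0=\infty$. For $\xi\in[0,1)$ define
\[
\Theta_\xi=\frac{1-\xi}{\int_0^{y_\xi}t^{\gamma-1}e^{-t}dt},\qquad
g_\xi(y)=\xi+\Theta_\xi\int_0^{y_\xi}(t-y)^+t^{\gamma-2}e^{-t}dt .
\]
Then $\Theta_\xi$ is continuous in $\xi$, and $\Theta_0=1/\Gamma(\gamma)$. Also $\xi\le g_\xi\le 1=g_\xi(0)$, and $g_\xi=\xi$ on $[y_\xi,\infty)$. Put
\[
V_\xi(L)=L-Lg_\xi(\ell/L)=\Theta_\xi\int_0^{y_\xi}(Lt\wedge\ell)\,t^{\gamma-2}e^{-t}dt .
\]
If $\gamma=1$, then $e^{-y_\xi}=\xi$ and $\Theta_\xi=1$. Splitting the integral at $t=\ell/L$ gives, as $L\to\infty$,
\begin{equation}\label{V}
V_\xi(L)=
\begin{cases}
O(1),&\gamma>1,\\
\ell\log L+O(1),&\gamma=1,\\
(1+o(1))\dfrac{\Theta_\xi\,\ell^\gamma}{\gamma(1-\gamma)}L^{1-\gamma},&\gamma<1 .
\end{cases}
\end{equation}

For $L\ge2$ let $\varsigma=\zeta\wedge L\wedge\inf\{t:A_t=L\}$. For $t\le\varsigma$ put
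\[
\Upsilon_t=\frac{H_t^2}{8\kappa(L-A_t)},\qquad F_t=(L-A_t)\,g_\xi(\Upsilon_t),
\]
with $F_t=0$ if $A_t=L$. Finally, let $\tau_\xi=\varsigma\wedge\inf\{t:\Upsilon_t\ge y_\xi\}$.

\begin{lem}\label{american}
Under $\Q$, the process $F$ is a bounded continuous supermartingale on $[0,\varsigma]$ and a martingale on $[0,\tau_\xi]$. Its initial value is $L-V_\xi(L)$.
\end{lem}

\begin{proof}
Write $g=g_\xi$ and $\mathcal Dg=yg''+(1-\gamma+y)g'-g$. On $(0,y_\xi)$ we have $g''=\Theta_\xi y^{\gamma-2}e^{-y}$, so that $(\mathcal Dg)'=yg'''+(2-\gamma+y)g''=0$. The definition of $y_\xi$ gives $\mathcal Dg(y_\xi-)=0$. Thus $\mathcal Dg=0$ below $y_\xi$, and $\mathcal Dg=-\xi$ above it.

By \eqref{H}, the process $H^2/(8\kappa)$ has $\Q$-drift $(1-\gamma)H$ and quadratic variation rate $2H\cdot H^2/(8\kappa)$. The function $g$ is $C^1$ and piecewise $C^2$ on $(0,\infty)$. It\^o's formula shows that $F$ has drift $H_t\,\mathcal Dg(\Upsilon_t)$ before $\varsigma$. Since $F$ is bounded and continuous up to $\varsigma$, the lemma follows.
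\end{proof}

\begin{thm}\label{negative}
Let $\beta<0$. The following hold as $x\to\infty$.
\begin{enumerate}
\item If $-1/4<\beta<0$, then $\psi(x)\asymp e^{-Rx}$.
\item If $\beta=-1/4$, then $\psi(x)\asymp x^{-\mu^2s/\sigma^4}e^{-Rx}$.
\item If $\beta<-1/4$ and (H3) holds, then, with the convention $R/\infty=0$,
\[
-\log\psi(x)=Rx+(1+o(1))\,\frac{\Theta_{R/\alpha}\,\ell^\gamma}{\gamma(1-\gamma)}\,(Rx)^{1-\gamma}.
\]
\end{enumerate}
All three statements remain true if only price-only strategies are allowed.
\end{thm}

The proof is in Appendix \ref{appC}.

\section{Sensitivity Analysis}\label{sens}

We apply the theorems to the two families of claim sizes used in the numerical examples of \cite{TTLL}.

\begin{example}
The claim size is uniform on $[0,1]$.
\end{example}

For $\beta>0$ we have $\nu=0$, $N\sim nx$ and $(e^{\rho_0}-1)/\rho_0=\omega^n/\Lambda$. Theorem \ref{positive} gives
\[
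-\frac{\log\psi(x)}{x}=\frac n2\log(n\kappa x)+\log\Big(\frac n2\log x\Big)-\log\Lambda+n\log f(0)-\frac n2+o(1).
\]
The decay is faster than exponential, and the leading term is proportional to the number of phases. For the square root model $\beta=-1/2$, Theorem \ref{negative} gives
\[
-\log\psi(x)=Rx+(1+o(1))\frac{2\mu s}{\sigma^2}\sqrt{\frac{Rx}{\pi}} .
\]

\begin{example}
The claim size is exponential with rate $\alpha$.
\end{example}

For $\beta>0$ we have $\rho(q)=\alpha-\alpha\Lambda q^{-n}$, $\nu=n$ and $x\rho(\omega)=\alpha x-N/n$. Therefore
\[
\log\psi(x)=-\alpha x+(1+o(1))\,\frac{n+2}{2n\kappa f(0)^n}\,\big(n\alpha\kappa\Lambda x\big)^{2/(n+2)} .
\]

For $\beta>0$ the expansion in Theorem \ref{positive} involves the phase rates only through their product. It does not involve $c$, $\sigma$, the initial price or the initial phase. For $\beta\le-1/4$, on the other hand, the logarithmic gain from investment is asymptotically proportional to the initial price, because $\ell^\gamma$ is linear in $s$.

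\section{Conclusion}\label{concl}

For zero interest and under the stated conditions on the claims, we have determined the asymptotics of the minimal ruin probability beyond the exponential rate, for every nonzero elasticity. Among these elasticities, the pure exponential order holds exactly for $-1/4<\beta<0$. For $\beta>0$ the number of phases enters the asymptotics, while observing them brings no gain at the order considered. In that case the insurer must react to the claims, which the exponential utility strategy does not do. The results are asymptotic, and we do not claim that an exactly optimal strategy exists for fixed $x$.

\begin{appendices}

\section{Proof of Lemma \ref{profile}}\label{appA}

If $f$ solves \eqref{ode}, then so does $af(a^{\nu+1}y)$ for every $a>0$. It is therefore enough to study the solution with $f(0)=1$ and to show that $f(y)/y$ has a limit $m\in(0,\infty)$ which is continuous in $\nu$. The solution in the lemma is then obtained with $a=m^{-b}$.

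With $\varphi=(h\circ f)'$, equation \eqref{ode} becomes
\[
f'=f^{\nu+1}\varphi,\qquad 2y\varphi'+\delta\varphi=b(f-yf^{\nu+1}\varphi).
\]
The origin is a regular singular point. In the usual way, the integral form
\[
\varphi(y)=\frac b2\,y^{-\delta/2}\int_0^yt^{\delta/2-1}\big(f(t)-tf'(t)\big)dt
\]
gives a unique smooth local solution, which depends continuously on $\nu$. We have $\varphi(0)=b/\delta$, and $\varphi'$ would be positive at any zero of $\varphi$. Hence $\varphi>0$ and $f$ is increasing.

Put $r=yf'/f$, $E=yf^{\nu+1}$ and $w=\varphi/f=r/E$. Let a dot denote $y\,d/dy$. Then
\begin{gather*}
\dot w=\tfrac b2(1-r)-\big(\tfrac\delta2+r\big)w,\qquad \dot E=E\big(1+(\nu+1)r\big),\\
\dot r=\tfrac b2E(1-r)+r\big(1-\tfrac\delta2+\nu r\big).
\end{gather*}
The function $yw$ decreases where $r\ge1$. Where $r\le1$, we have $yw=rf^{-\nu-1}\le1$. Thus $w\le1/y$ throughout.

The function $\Psi=\log(f/y)+2w/b$ satisfies
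\[
\dot\Psi=-(\delta+2r)w/b<0 .
\]
So $f/y$ is bounded above away from the origin, and so is $\varphi=wf$. The solution is therefore global. For $y\ge1$, the monotonicity of $\Psi$ also gives
\[
\int_y^{2y}r(t)\frac{dt}t=\log\frac{f(2y)}{f(y)}\le\log2+\frac2b .
\]
Summing over dyadic intervals and using $w\le1/y$, we obtain $0\le\Psi(y)-\Psi(\infty)\le K/y$, locally uniformly in $\nu$. Hence $m=e^{\Psi(\infty)}$ lies in $(0,\infty)$ and is continuous in $\nu$.

It remains to prove \eqref{fbound}. We have $\dot r\le E[\nu wr-\frac b2(r-1)]$, which is negative when $r>2$ and $y$ is large. So $r$ is bounded. Since $E\to\infty$, the function $d=E(r-1)$ satisfies
\[
\dot d=E\big[O(1)-(\tfrac b2+o(1))\,d\big],
\]
so $d$ is bounded too. Finally, $\varphi=rf^{-\nu}/y$ and $2y\varphi'=-b\,d\,f^{-\nu}/y-\delta\varphi$. These two identities give \eqref{fbound}. \qed

\section{Proof of Theorem \ref{positive}}\label{appB}

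\subsection*{Step 1. The upper bound for the ruin probability}

Fix $\bar\nu>\nu$ and $\eps>0$. Constants in this step may depend on them. For $z,y\ge0$ define $q=q(z,y)$ by
\[
q^{-\bar\nu}=\bar p(z+\eps,y)^{-\bar\nu}+\bar\nu\eps,\qquad\text{so that}\qquad \widetilde U_z=\bar h(q)-\eps .
\]
Since $\bar p(z+\eps,y)\ge(1+y)/K$, the function $q$ takes values in a compact interval $[q_-,q_+]\subset(0,\infty)$, and $q/\bar p$ stays below a constant less than one. By \eqref{U}, there is $\eps_1>0$ with
\begin{equation}\label{slack}
y+\LL\widetilde U-q=\bar p(z+\eps,y)-q\ge\eps_1(1+y).
\end{equation}
We have $\bar h(\bar p(z,y))=\big(1-z^{-\bar\nu\bar b}\bar f(yz^{-\bar b})^{-\bar\nu}\big)/\bar\nu$. Together with \eqref{fbound}, this gives
\begin{equation}\label{deriv}
|\partial_z^j\partial_y^l\widetilde U_z|+|\partial_z^j\partial_y^l\log q|\le K(1+z)^{-j-l\bar b},\qquad1\le j+l\le2 .
\end{equation}
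Put $m(z,y)=\rho_0+N\widetilde U_z/x$. By \eqref{small}, $m=\rho_0(1+o(1))$ uniformly. Since $h\ge\bar h$, \eqref{h} shows that for large $x$,
\begin{equation}\label{mslack}
m(z,y)\le\rho(\omega q(z,y))-\frac{\eps N}{2x}\qquad\text{for all }z,y\ge0 .
\end{equation}

Strategy \eqref{strategy} corresponds to $\pi=\theta(1+\beta\mu T\widetilde U_y)/m$. This is locally Lipschitz and of sublinear growth in the surplus, so the surplus equation has a unique solution up to ruin. By \eqref{U},
\begin{equation}\label{pibound}
|\pi|/x\le K\sqrt H\,(1+z)^{\bar b}\,\iota/\omega .
\end{equation}

For $X\ge0$, with $z=X/x$ and $y=H/\omega$, define
\[
\Phi_i(X,H)=\rho_0X+N\widetilde U(z,y)-\sum_{j<i}\log\frac{\omega q(z,y)}{\lambda_j},\qquad v_i=e^{-\Phi_i}.
\]
For $X<0$ put $v_i(X,H)=v_i(0,H)$. We show that, for large $x$, the process $v_{J_t}(X_t,H_t)$ has nonpositive drift before ruin.

\emph{The continuous part.} Write $\Phi=\Phi_i$ and $\Gamma=\pi\Phi_X-\beta\mu\theta\Phi_H$. By \eqref{H}, the continuous part of the $\PP$-drift, divided by $v_i$, is
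\begin{equation}\label{drift}
\tfrac12(\Gamma-\theta)^2-H-\kappa(\delta\Phi_H+2H\Phi_{HH})-c\Phi_X-\tfrac12\pi^2\Phi_{XX}+\beta\mu\theta\pi\Phi_{XH}.
\end{equation}
The terms $\rho_0X+N\widetilde U$ of $\Phi$ contribute exactly $\theta$ to $\Gamma$. We use \eqref{deriv}, \eqref{pibound}, $\bar b\le1/2$ and $N=\omega^2/\kappa$ to obtain, uniformly in $(z,y)$,
\begin{gather*}
(\Gamma-\theta)^2=O(H/\omega^2),\qquad \pi^2\Phi_{XX}=O(\iota^2H),\qquad\theta\pi\Phi_{XH}=O(\iota H),\\
\Phi_X=O(\log\omega),\qquad \kappa(\delta\Phi_H+2H\Phi_{HH})=\omega\LL\widetilde U+O\big((1+y)/\omega\big).
\end{gather*}
So \eqref{drift} equals $-\omega(y+\LL\widetilde U)+o(\omega)(1+y)$.

\emph{The jumps.} For $i<n$ the jumps contribute $\lambda_i(v_{i+1}/v_i-1)=\omega q-\lambda_i$. For $i=n$ they contribute at most
\[
\Lambda(\omega q)^{1-n}\,\E\exp\Big\{\int_{(X-Y)^+}^Xm(u/x,y)\,du\Big\}.
\]
The derivative $\widetilde U_{zz}$ is bounded. By \eqref{mslack} there is therefore $\eps_2>0$ such that $m(z',y)\le\rho(\omega q(z,y))$ whenever $|z'-z|\le\eps_2$. Hence the event $\{Y\le\eps_2x\}$ contributes at most $M(\rho(\omega q))=(\omega q)^n/\Lambda$ to the expectation. By \eqref{mslack} again, its complement contributes at most $e^{-\eps\eps_2N/2}(\omega q_+)^n/\Lambda=o(1)$. In every phase, the jump term is thus at most $\omega q+o(1)$.

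By \eqref{slack}, the total drift is nonpositive for large $x$. So $v_{J_t}(X_t,H_t)$, stopped at ruin, is a nonnegative supermartingale. At ruin it is at least $e^{-N\eps/\bar\nu}$, because $\widetilde U(0,y)\le\eps/\bar\nu$ and $\omega q\ge\lambda_j$. Consequently
\begin{equation}\label{upper}
-\log\psi^{a^*}(x)\ge\rho_0x+N\big(\bar U(1+\eps,0)-2\eps-\eps/\bar\nu+o(1)\big).
\end{equation}
The constant in brackets tends to $k$ when first $\eps\downarrow0$ and then $\bar\nu\downarrow\nu$.

\subsection*{Step 2. A limiting control problem}

Let $\eta$ solve $d\eta_u=\delta\,du+2\sqrt{\eta_u}\,d\widetilde B_u$ with $\eta_0=0$, where $\widetilde B$ is a Brownian motion with filtration $\mathscr G$. A \emph{control} is a pair $(q,\vartheta)$ with the following properties.
\begin{itemize}
\item $\vartheta$ is a bounded stopping time, and $q_u$ is $\mathscr G_{u\vee\vartheta}$-measurable.
\item $q$ takes values in a deterministic compact interval $[q_-,q_+]\subset(0,\infty)$, and it is constant on the intervals of a deterministic uniform grid.
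\item The time $\tau_q$ defined by $\int_0^{\tau_q}q_u^{\nu+1}du=1$ satisfies $\tau_q\ge\vartheta$.
\end{itemize}
The cost of a control is
\[
\mathcal K(q)=\E\int_0^{\tau_q}\big(\eta_u+I(q_u)\big)du,\qquad I(q)=q^{\nu+1}h(q)-q .
\]

\begin{lem}\label{control}
(a) For every $\eps>0$ there is a control with $\vartheta=0$ and $\mathcal K(q)<k+\eps$.

(b) There is a control with $\mathcal K(q)<k$.
\end{lem}

\begin{proof}
Solve $dz_u=-p(z_u,\eta_u)^{\nu+1}du$ with $z_0=1$. Since $p\ge f(0)z^b$ and $(\nu+1)b<1$, the solution reaches zero at a bounded stopping time $\tau^*>0$. The process $q_u^*=p(z_u,\eta_u)$ is continuous and positive on $[0,\tau^*]$. It satisfies $q^*_0=f(0)$, $q^*_{\tau^*}=\eta_{\tau^*}$ and $q^*\le K(1+\eta)$. By \eqref{U},
\[
dU(z_u,\eta_u)=-\big(\eta_u+I(q_u^*)\big)du+2\sqrt{\eta_u}\,U_y\,d\widetilde B_u\qquad(0<u<\tau^*).
\]
Here $U_y$ is bounded and $U$ is continuous, so $\mathcal K(q^*)=U(1,0)=k$.

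(a) Truncate $q^*$ to $[1/j,j]$ before $\tau^*$, and use the value $1$ afterwards. For large $j$, depending on the path, nothing changes before $\tau^*$. The completion time is at most $\tau^*+1$. The function $I$ is bounded near zero and grows polynomially. So the cost tends to $k$ by dominated convergence. For fixed $j$, freeze the truncated process at the left endpoints of a grid. The cost converges again as the mesh tends to zero.

(b) As a function of $q^{\nu+1}$, $I$ has derivative $h(q)$ and is therefore strictly convex. By Jensen's inequality, replacing $q^*$ by the constant $(\tau^*)^{-1/(\nu+1)}$ strictly reduces $\int_0^{\tau^*}I$, unless $q^*$ is constant. In the latter case $\eta$ equals $f(0)$ at the deterministic time $f(0)^{-\nu-1}$, which has probability zero. So the replacement has cost less than $k$. Now take $\vartheta=\tau^*\vee j^{-1}$ and $q\equiv\vartheta^{-1/(\nu+1)}$. This is a control, and $q\le\max q^*$. By dominated convergence its cost is less than $k$ for large $j$.
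\end{proof}

\subsection*{Step 3. The lower bound for the ruin probability}

\begin{lem}\label{lower}
Let $(q,\vartheta)$ be a control and let $\eps>0$. For all large $x$,
\[
-\log\psi^a(x)\le\rho_0x+(\mathcal K(q)+2\eps)N
\]
for every price-only strategy $a$. If $\vartheta=0$, this holds for every admissible strategy.
\end{lem}

\begin{proof}
Choose a constant $u_1\ge\vartheta$ with $u_1q_-^{\nu+1}\ge3$, and put $t_1=Tu_1$. We realize the control under $\Q$ with $\widetilde B_u=-T^{-1/2}B_{Tu}$. The process $\eta^x_u=H_{Tu}/\omega$ solves the same equation as $\eta$, but starts from $H_0/\omega$. Hence $\eta^x\ge\eta$ and $\E_\Q(\eta_u^x-\eta_u)=H_0/\omega\to0$.

Write $\hat t=t\vee T\vartheta$. Let $\hat\F_t$ be generated by $W$ up to time $\hat t$ and by $(J,C)$ up to time $t$. Put
\[
\hat X_t=x+c\hat t+G_{\hat t}-C_t,\qquad\tau=\inf\{t:\hat X_t<0\}.
\]
In both cases of the lemma, $\hat X$ is $\hat\F$-adapted. Since $X_{\hat t}\le\hat X_t$, we have $\PP(\tau<\infty)\le\psi^a(x)$. By \eqref{floor}, $\hat X_\tau\ge-1$ unless a claim takes $\hat X$ below zero at time $\tau$. Each claim size is independent of the strict past. Conditioning on that past at each claim time gives
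\begin{equation}\label{over}
\E\big[e^{-\rho_0\hat X_\tau};\,\tau<\infty\big]\le\big(e^{\rho_0}+M_*(\rho_0)\big)\psi^a(x)=e^{o(N)}\psi^a(x),
\end{equation}
where the last step uses (H2).

\emph{A change of measure.} Given the path of $W$, let $\mathcal E_t$ be the likelihood ratio that changes every phase rate at time $t$ to $\omega q_{t/T}$ and tilts the claim law exponentially by $\rho(\omega q_{t/T})$. Explicitly,
\[
\log\mathcal E_t=\sum_{\text{transitions}}\log\frac{\omega q}{\lambda_{J_-}}-\int_0^t(\omega q-\lambda_J)
+\sum_{\text{claims}}\big[\rho(\omega q)Y-\log M(\rho(\omega q))\big].
\]
By \eqref{rho}, the logarithms cancel over each complete cycle of phases within one grid interval. The number of remaining logarithms is bounded. So, with a deterministic error bound,
\begin{equation}\label{LR}
\log\mathcal E_t=\int_0^t\rho(\omega q)\,dC-\int_0^t\omega q+O(\omega),\qquad t\le t_1 .
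\end{equation}
Put $D_t=Z_{\hat t}\,\mathcal E_t$ and $d\Q'=D_{t_1}d\PP$. Write $\E'$ for expectation under $\Q'$. Under $\Q'$ the path of $W$ has the same law as under $\Q$.

In the filtration $\hat\F$, the processes $Z_{\hat t}$ and $Z_{\hat t}G_{\hat t}$ are continuous local $\PP$-martingales, and $\mathcal E$ is a martingale of finite variation. Thus $D$ is a martingale with mean one. By \eqref{floor}, $D_t(G_{\hat t}+x+ct_1+1)$ is a nonnegative local martingale on $[0,t_1]$. Its initial mean is at most $x+ct_1+1$. Hence, for every $\hat\F$-stopping time $\varsigma\le t_1$,
\begin{equation}\label{budget}
\E'G_{\hat\varsigma}\le0 .
\end{equation}

\emph{A law of large numbers.} Under $\Q'$, given $W$, the phase transitions form a Poisson process of rate $Nq_u$ in the time scale $u=t/T$. Every $n$-th transition is a claim. The scaled claim sizes $NY/x$ are conditionally independent, with means
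\[
\frac{n\rho'(\omega)}{q\rho'(\omega q)}\longrightarrow nq^\nu
\]
uniformly in $q\in[q_-,q_+]$. Their exponential moment of order $h_x(2q)-h_x(q)$ equals $2^n$, and this order is bounded away from zero. Chernoff bounds on the finitely many grid intervals now give
\begin{equation}\label{LLN}
\sup_{u\le u_1}\Big|\frac{C_{Tu}}x-\int_0^uq^{\nu+1}\Big|\to0\ \text{ in probability},\qquad
\Q'(C_{t_1}<2x)\le e^{-N/K}.
\end{equation}
Moreover $C_{t_1}/x$ is bounded in $L^2(\Q')$.

Let $\Delta_t=\log D_t-\rho_0C_t$. By \eqref{H}, \eqref{h}, \eqref{LR} and \eqref{LLN}, the variable $\sup_{t\le t_1}|\Delta_t|/N$ is bounded in $L^2(\Q')$, and
\[
\sup_{u\le u_1}\Big|\frac{\Delta_{Tu}}N-\int_0^{u\vee\vartheta}\eta-\int_0^uI(q)\Big|\to0\quad\text{in probability}.
\]
Put
\[
L=\rho_0x+(\mathcal K(q)+\eps)N,\qquad\varsigma=t_1\wedge\inf\{t:\log D_t>L\}.
\]
Since $N=o(\rho_0x)$, we have $\varsigma/T-\tau_q\to0$ in probability. Recalling that $\tau_q\ge\vartheta$, we obtain $\E'\Delta_\varsigma=(\mathcal K(q)+o(1))N$.

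Since $\beta>0$, \eqref{H} gives $\log Z_{t_1}\ge-K\omega$. On $\{C_{t_1}\ge2x\}$ we therefore have $\log D_{t_1}\ge2x\rho(\omega q_-)-KN>L$ for large $x$. Thus
\begin{equation}\label{cap}
\Q'(\log D_\varsigma<L)\le e^{-N/K}.
\end{equation}

\emph{Conclusion.} Consider
\[
V=\rho_0\hat X_\varsigma+\log D_\varsigma-L=\rho_0(x+c\hat\varsigma+G_{\hat\varsigma})+\Delta_\varsigma-L .
\]
By \eqref{budget} and $\rho_0t_1=o(N)$, we have $\E'V\le-1$ for large $x$. By \eqref{floor}, $\E'(V^-)^2\le\omega^K$. The Cauchy--Schwarz inequality gives $\Q'(V<0)\ge\omega^{-K}$. In view of \eqref{cap}, the event $\{V<0,\ \log D_\varsigma\ge L\}$ has probability at least $\omega^{-K}/2$.

On this event $\hat X_\varsigma<0$, so $\tau\le\varsigma$. We also have $\log D_\tau\le L-\rho_0\hat X_\tau$ there. If $\tau=\varsigma$, this follows from $V<0$. If $\tau<\varsigma$, it follows from $\log D_\tau\le L$ and $\hat X_\tau\le0$. Therefore
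\[
\tfrac12\omega^{-K}\le\Q'\big(\tau\le t_1,\ \log D_\tau\le L-\rho_0\hat X_\tau\big)\le e^L\,\E\big[e^{-\rho_0\hat X_\tau};\,\tau<\infty\big].
\]
All error terms are independent of the strategy, so \eqref{over} proves the lemma.
\end{proof}

Parts 1 and 2 of Theorem \ref{positive} follow from \eqref{upper}, Lemma \ref{control}(a) and Lemma \ref{lower}. Part 3 follows from part 1, Lemma \ref{control}(b) and Lemma \ref{lower}. \qed

\section{Proof of Theorem \ref{negative}}\label{appC}

We return to the notation of Section \ref{secneg} and use two classical facts.
\begin{itemize}
\item For $\gamma>0$, a squared Bessel process of dimension $2-2\gamma$ started at $y$ hits zero at a time distributed as $y/(2\Gamma_\gamma)$, where $\Gamma_\gamma$ is a standard gamma variable of shape $\gamma$ \cite{GY}.
\item Without investment, the ruin probability from capital $x\ge0$ is at least $e^{-Rx}/K$. For phase 1 this is the Cram\'er--Lundberg estimate for the renewal model \cite[Chapter VI]{AA}. A later initial phase only brings the first claim earlier, so the bound holds for all phases.
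\end{itemize}

\subsection*{Step 1. The error term}

Under $\Q$, the process $H/\kappa$ is a squared Bessel process of dimension $2-4\gamma$. The process $H^2/(4\kappa)$, run on the clock $A$, is one of dimension $2-2\gamma$. Hence $\Q(\zeta>t)\le Kt^{-2\gamma}$ and $\Q(A_\varsigma>t)\le Kt^{-\gamma}$. Define
\[
\Xi=1+\varsigma+L\mathbf 1_{\{\zeta>L\}}+\sup_{t\le\varsigma}|\log Z_t-A_t| .
\]
By \eqref{H} and the Burkholder--Davis--Gundy inequality, the last term has $\Q$-mean at most $K\,\E_\Q A_\varsigma^{1/2}$. Since $\varsigma\le L$ and $A_\varsigma\le L$, integrating the tail bounds gives
\begin{equation}\label{err}
\E_\Q\Xi\le K\,e(L),\qquad e(L):=1+L^{1-2\gamma}\log L .
\end{equation}
Note that $e(L)=O(1)$ if $\gamma\ge1$, and $e(L)=o(L^{1-\gamma})$ if $\gamma<1$. By \eqref{H} we also have $H_t\le K\Xi$ for $t\le\varsigma$.

\subsection*{Step 2. The upper bound for the ruin probability}

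For $r\in[R,\alpha)$ define $d(r)\ge0$ by $M(r)\prod_i\lambda_i/(\lambda_i+cr+d(r))=1$, so that $d(R)=0$. The process
\[
\exp\{r(C_t-ct)-d(r)t\}\prod_{j<J_t}\frac{\lambda_j+cr+d(r)}{\lambda_j}
\]
is a nonnegative local $\PP$-martingale. So is its product with $Z_{t\wedge\varsigma}$. The maximal inequality gives
\begin{equation}\label{maximal}
\PP\big(r(C_t-ct)-d(r)t+\log Z_{t\wedge\varsigma}>L\text{ for some }t\big)\le Ke^{-L}.
\end{equation}

Fix $\alpha'\in(R,\alpha)$ and put $\xi=R/\alpha'$. By Lemma \ref{american} and the Doob--Meyer decomposition, there is a $\Q$-martingale $\bar F\ge F$ on $[0,\varsigma]$, adapted to $\F^W$, with $\bar F_0=F_0$. Put
\[
\Pi_t=\bar F_{t\wedge\varsigma}+(1+d(\alpha'))\,\E_\Q\big[\Xi\mid\F^W_{t\wedge\varsigma}\big].
\]
We have $F_t\ge\xi(L-A_t)$, and $F_\varsigma=L-A_\varsigma$ unless $\zeta>L$. The definition of $\Xi$ therefore gives
\begin{equation}\label{Pi}
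\Pi_t\ge\xi\big(L-\log Z_t+d(\alpha')t\big)\quad(t\le\varsigma),\qquad\Pi_\varsigma\ge L-\log Z_\varsigma .
\end{equation}
By martingale representation, there is a price-only strategy, vanishing after $\varsigma$, with $RG_t=\Pi_t-\Pi_0$.

Suppose that $Rx\ge\Pi_0$. Then $X_t<0$ implies $R(C_t-ct)>\Pi_t$. By \eqref{Pi}, this implies the event in \eqref{maximal}, with $r=\alpha'$ if $t\le\varsigma$ and with $r=R$ if $t>\varsigma$. Using \eqref{err}, we conclude that
\begin{equation}\label{negup}
Rx\ge L-V_{R/\alpha'}(L)+Ke(L)\quad\Longrightarrow\quad\psi(x)\le Ke^{-L}.
\end{equation}

\subsection*{Step 3. Ruin within one unit of time}

This step is needed only when $\gamma<1$ and $\alpha<\infty$. Assume (H3) and let $\alpha''>\alpha$. We show that, for every strategy and every bounded stopping time $\tau$,
\begin{equation}\label{crude}
\PP(\text{ruin}\mid\F_\tau)\ge\exp\{-\alpha''X_\tau-K_0(1+H_\tau)\}\quad\text{on }\{X_\tau\ge0\},
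\end{equation}
where $K_0$ is a constant.

Choose $\eps>0$ with $(1+\eps)\alpha<\alpha''$, and put $x'=X_\tau+c+1$. Condition on $\F_\tau$ and on the whole path of $(J,C)$. By independence, $B$ is still a $\Q$-Brownian motion after $\tau$. The process $x'+G_{\tau+t}-G_\tau$, $t\le1$, stopped at zero, is a nonnegative $\Q$-supermartingale. With $\Q$-probability at least $\eps/(1+\eps)$, it never exceeds $(1+\eps)x'$.

By \eqref{H}, the variable $|\log(Z_{\tau+1}/Z_\tau)|$ has conditional $\Q$-mean at most $K(1+H_\tau)$. By Markov's inequality, it is at most $K(1+H_\tau)$, with a larger $K$, outside a set of $\Q$-probability $\eps/(2+2\eps)$. Hence the event of the previous paragraph has conditional $\PP$-probability at least $e^{-K(1+H_\tau)}$.

On that event, ruin occurs if $C_{\tau+1}-C_\tau>(1+\eps)x'$. Indeed, either the stopped process has reached zero, which forces ruin, or $X_{\tau+1}<0$. Given $\F_\tau$, such an increment of $C$ has probability at least $\PP(Y>(1+\eps)x')/K$. By (H3), this is at least $e^{-\alpha''X_\tau}/K$. This proves \eqref{crude}.

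\subsection*{Step 4. The lower bound for the ruin probability}

Take $\xi=R/\alpha''$ in the situation of Step 3, and $\xi=0$ otherwise. Write $\tau=\tau_\xi$ and fix any strategy. Let $X^\circ=X_\tau$ if $X\ge0$ on $[0,\tau]$, and let $X^\circ=0$ otherwise. By \eqref{floor}, we have $X^\circ\le x+1+c\tau+G_\tau$ and $\E_\Q G_\tau\le0$. Thus
\[
\E_\Q X^\circ\le x+Ke(L).
\]

Define a random level $\chi$ by
\[
R\chi=
\begin{cases}
L-\log Z_\tau,&\tau=\zeta,\\
\xi\big(L-\log Z_\tau-K_0(1+H_\tau)\big),&\tau<\zeta,
\end{cases}
\]
where the second line is zero if $\xi=0$. We have $F_\tau=L-A_\tau$ if $\tau=\zeta$. If $\tau<\zeta$, then either $F_\tau=\xi(L-A_\tau)$, or $\zeta>L$ and $F_\tau\le L\le\Xi$. In all cases $R\chi\ge F_\tau-K\Xi$. Lemma \ref{american} and \eqref{err} give
\[
R\,\E_\Q\chi\ge L-V_\xi(L)-Ke(L).
\]

Next we claim that
\[
Z_\tau^{-1}\,\PP(\text{ruin}\mid\F_\tau)\ge K^{-1}e^{-L}R\,(\chi-X^\circ)^+ .
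\]
On $\{\tau=\zeta\}$ there is no further trading, and the claim follows from the classical lower bound and $e^u\ge u^+$. On $\{\tau<\zeta\}$ it follows in the same way from \eqref{crude} if $\xi>0$, and it is trivial if $\xi=0$. The $\Q$-expectation of the left side is $\psi^a(x)$. Combining the last three displays, we obtain
\begin{equation}\label{neglow}
Rx\le L-V_\xi(L)-Ke(L)\quad\Longrightarrow\quad\psi(x)\ge K^{-1}e^{-L}.
\end{equation}

\subsection*{Step 5. The choice of $L$}

We insert \eqref{V} in \eqref{negup} and \eqref{neglow}. For $\gamma>1$ take $L=Rx\mp K'$, with $K'$ large. For $\gamma=1$ take $L=Rx+\ell\log x\mp K'$, and note that $\ell=\mu^2s/\sigma^4$ in this case. This proves parts 1 and 2.

For $\gamma<1$ take $L=Rx+(1-\eps)V_{R/\alpha'}(Rx)$ in \eqref{negup} and $L=Rx+(1+\eps)V_\xi(Rx)$ in \eqref{neglow}. Let $x\to\infty$, and then let $\eps\downarrow0$, $\alpha'\uparrow\alpha$ and, if $\alpha<\infty$, $\alpha''\downarrow\alpha$. The continuity of $\Theta_\xi$ gives part 3. The strategy of Step 2 is price-only, which proves the last assertion of the theorem. \qed

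\end{appendices}

\end{document}
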